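# A Direct Proof of the Outer Bounds for Two-User Erasure Broadcast Channels with Intermittent Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Acknowledgments can enlarge the capacity region of an erasure broadcast channel, but they may be lost on the way back. Vahid, Lin, and Wang gave outer bounds for the two-user channel in which all links are i.i.d. over time and the feedback links are independent of the forward links. Their proof constructs a modified channel, shows that its capacity region contains the original one, and then bounds the modified channel. We prove the same bounds, under the same assumptions, by one telescoping sum on the original channel. The argument needs only Fano's inequality and the basic properties of entropy. It extends to any memoryless, finite-valued feedback about the erasure states.

**Index Terms:** Erasure broadcast channel, intermittent feedback, outer bounds, delayed CSI, telescoping sum.

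## I. Introduction

A transmitter that learns which user overheard which packet can serve two users with one retransmission. For the two-user erasure broadcast channel (BC), this gain is known exactly when all past channel state information (CSI) is available [2]. When the reports carrying the CSI are unreliable, a converse must also account for what the transmitter fails to learn.

Vahid, Lin, and Wang [1] studied the case in which each report is either delivered with unit delay or lost. All links are i.i.d. over time, and the feedback links are independent of the forward links. Their main theorem [1, Theorem 3.1] gives outer bounds in which the feedback enters through one number: the probability that the transmitter hears from neither receiver.

The only earlier proof of the full theorem that we know of is the one in [1]. It first changes the joint law of the forward erasures at the instants when both reports are lost. Most of its length goes into showing that this change does not shrink the capacity region. It then proves an entropy inequality for the modified channel by pooling the two outputs. An earlier proof for a restricted feedback model [3] also modifies the channel, and justifies this by Sato's same-marginals principle [4]. Ravi et al. use a related reduction for BCs with noisy feedback [5, Theorem 4].

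We make two contributions. The first is a proof of the full theorem that has no modified channel, no comparison of capacity regions, and no pooled output. We turn one receiver's output sequence into the other's, one symbol at a time, and bound the average change in entropy at each exchange. The second is an extension, by the same argument, to any memoryless, finite-valued state feedback. The achievability results of [1] are separate statements, and we do not revisit them.

Exchanging symbols one at a time is a classical device. It underlies the Csiszár sum identity [6, Lemma 7], whose telescoping form is discussed in [7]. Without feedback, that identity gives the outer bound of Nair and El Gamal [8], which Kim and El Gamal [9] evaluated for BCs with two deterministic state components. Our use of Fano's inequality and the single-receiver expansion (6) below are also standard; see [1] and [10, Lemma 1]. What we add is a way to average the telescoping sum when feedback makes its terms depend on the current erasures.

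Section II fixes the model and Section III states the results. Sections IV and V contain the proofs, and Section VI closes the paper.

## II. Problem Formulation

We use the model of [1]. Independent messages $W_1$ and $W_2$, with $W_i$ uniform on $\{1,\dots,2^{nR_i}\}$, are sent over $n$ channel uses. The input is $X[t]\in\mathbb F_2$, and receiver $\mathsf{Rx}_i$ observes

$$
Y_i[t]=S_i[t]X[t],\qquad S_i[t]\in\{0,1\},\qquad i=1,2 .
$$

The forward states have an arbitrary joint law, with

$$
\delta_i=P\{S_i[t]=0\},\qquad \delta_{12}=P\{S_1[t]=S_2[t]=0\}.
$$

We take $\delta_1,\delta_2<1$, which is needed for the coefficients in the theorem of [1] to be defined.

Each receiver reports its state to the transmitter and to the other receiver. The binary vector

$$
S_F[t]=\big(S_{F1T}[t],S_{F12}[t],S_{F21}[t],S_{F2T}[t]\big)
$$

indicates which of these four reports arrive. It has an arbitrary joint law and is independent of $(S_1[t],S_2[t])$. The complete state

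$$
\Omega[t]=\big(S_1[t],S_2[t],S_F[t]\big)
$$

is i.i.d. over time and independent of the messages. Superscripts denote initial segments, as in $\Omega^t=(\Omega[1],\dots,\Omega[t])$. We also write $Y_{1,t+1}^n=(Y_1[t+1],\dots,Y_1[n])$.

After time $t$, the transmitter observes

$$
V[t]=\big(S_{F1T}[t],\ S_{F2T}[t],\ S_{F1T}[t]S_1[t],\ S_{F2T}[t]S_2[t]\big),
$$

and its inputs have the form

$$
X[t]=f_t\big(W_1,W_2,V^{t-1}\big). \tag{1}
$$

We call time $t$ a *blackout* if $S_{F1T}[t]=S_{F2T}[t]=0$. Let $B[t]$ be the indicator of this event, and let $\delta_{FF}=P\{B[t]=1\}$.

Receiver $\mathsf{Rx}_i$ estimates $W_i$ from $Y_i^n$ and the part of $\Omega^n$ that it knows. A rate pair is achievable if both average error probabilities can be made to vanish as $n\to\infty$. The closure of the set of such pairs is the capacity region $\mathcal C$.

**Remark 2.1 (CSI at the receivers).** In [1], each receiver knows a specified part of $\Omega^n$. Our proof allows the decoders to use all of $\Omega^n$, so it covers that specification.

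## III. Statement of the Main Results

Our main purpose is a new proof of the following result.

**Theorem 3.1** (Vahid, Lin, and Wang [1, Theorem 3.1]). *For the channel of Section II, let*

$$
A=\delta_{FF}\big(1-\min_j\delta_j\big)+(1-\delta_{FF})(1-\delta_{12}),
\qquad \beta_i=\frac{A}{1-\delta_i}. \tag{2}
$$

*Then every $(R_1,R_2)\in\mathcal C$ satisfies*

$$
R_1+\beta_2R_2\le\beta_2(1-\delta_2),\qquad
\beta_1R_1+R_2\le\beta_1(1-\delta_1). \tag{3}
$$

The proof, in Section IV, writes the difference between the two output entropies as a sum of terms $(S_1[t]-S_2[t])g_t$ with nonnegative weights $g_t$. Feedback allows the weight to depend on the erasures at time $t$, except at a blackout. These two cases give the two terms of $A$.

**Remark 3.1 (Comparison to [1]).** The entropy inequality that we need has the same form as [1, Claim 4.2]. The proof given there relies on the correlation imposed in the modified channel, so it must be combined with the reduction [1, Claim 4.1]. Applied to the original channel, it gives only the full-feedback constant $1-\delta_{12}$ in place of $A$. We obtain $A$ directly, which removes the need for the reduction.

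The particular form of $V[t]$ is used in only one estimate, and this leads to a more general statement.

**Theorem 3.2.** *Let $\Omega[t]$ be any finite-valued i.i.d. process independent of the messages. Let $S_1[t],S_2[t]\in\{0,1\}$ and $V[t]$ be fixed functions of $\Omega[t]$, with $\delta_1,\delta_2<1$. Suppose that $Y_i[t]=S_i[t]X[t]$, that the binary inputs obey (1), and that $\mathsf{Rx}_i$ decodes from $(Y_i^n,\Omega^n)$. Then (3) holds with $\beta_i=A^*/(1-\delta_i)$, where*

$$
A^*=\mathbb E\big[\max\{p_1(V[t]),\,p_2(V[t])\}\big],
\qquad p_i(v)=P\{S_i[t]=1\mid V[t]=v\}.
$$

## IV. Proof of Theorem 3.1: Outer Bounds

We assume no ordering of $\delta_1$ and $\delta_2$, so by symmetry it suffices to prove the first bound in (3). If $(R_1,R_2)$ is achievable, then for some $\epsilon_n\to0$,

$$
\begin{aligned}
n(R_1+\beta_2R_2-\epsilon_n)
&\overset{(a)}{\le} I(W_1;Y_1^n\mid W_2,\Omega^n)+\beta_2\,I(W_2;Y_2^n\mid\Omega^n)\\
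&\le H(Y_1^n\mid W_2,\Omega^n)-\beta_2H(Y_2^n\mid W_2,\Omega^n)+\beta_2H(Y_2^n\mid\Omega^n)\\
&\overset{(b)}{\le}\beta_2H(Y_2^n\mid\Omega^n)\\
&\overset{(c)}{\le} n\beta_2(1-\delta_2).
\end{aligned} \tag{4}
$$

Here $(a)$ is Fano's inequality together with the independence of $W_1$, $W_2$, and $\Omega^n$. Step $(b)$ is Claim 4.1 below, and $(c)$ uses $H(Y_2[t]\mid S_2[t])\le1-\delta_2$. Dividing by $n$ and letting $n\to\infty$ gives the bound, which passes to the closure.

**Claim 4.1.** *On the channel of Section II, every encoder (1) satisfies*

$$
H(Y_1^n\mid W_2,\Omega^n)\le\beta_2\,H(Y_2^n\mid W_2,\Omega^n).
$$

*Proof of Claim 4.1:*

**Step 1 (telescoping).** Fix a realization $\omega$ of $\Omega^n$, and let $H_\omega$ denote entropy given $\Omega^n=\omega$. The messages remain independent and uniform, and all signals are now functions of the messages. Define

$$
h_t=H_\omega\big(X[t]\mid W_2,Y_2^{t-1}\big),\qquad
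g_t=H_\omega\big(X[t]\mid W_2,Y_2^{t-1},Y_{1,t+1}^n\big).
$$

Conditioning reduces entropy, so

$$
0\le g_t\le h_t. \tag{5}
$$

Since $Y_2[t]$ equals $X[t]$ if $S_2[t]=1$ and is constant otherwise, the chain rule gives

$$
H_\omega(Y_2^n\mid W_2)=\sum_{t=1}^n S_2[t]\,h_t. \tag{6}
$$

Let $D[t]=S_1[t]-S_2[t]$, a difference of integers. The sequences $Z_t=(Y_2^t,Y_{1,t+1}^n)$ run from $Z_0=Y_1^n$ to $Z_n=Y_2^n$, and $Z_{t-1}$ and $Z_t$ differ only in position $t$. Given $W_2$ and the common positions, that position has entropy $S_1[t]g_t$ in $Z_{t-1}$ and $S_2[t]g_t$ in $Z_t$. Hence $H_\omega(Z_{t-1}\mid W_2)-H_\omega(Z_t\mid W_2)=D[t]g_t$, and summing over $t$ gives

$$
H_\omega(Y_1^n\mid W_2)-H_\omega(Y_2^n\mid W_2)=\sum_{t=1}^n D[t]\,g_t. \tag{7}
$$

**Step 2 (averaging).** Now regard $h_t$ and $g_t$ as functions of the random states. Each is determined by the maps from the messages to the signals in its definition. By (1), this has two consequences.

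1. $h_t$ is a function of $\Omega^{t-1}$, and so is independent of $\Omega[t]$.
2. $g_t$ is a function of $V[t]$ and $(\Omega[\ell])_{\ell\ne t}$, because neither $Y_1[t]$ nor $Y_2[t]$ appears in its definition.

At a blackout, $V[t]=(0,0,0,0)$. By the second property, $B[t]g_t$ is therefore a function of $B[t]$ and $(\Omega[\ell])_{\ell\ne t}$, and so is independent of $D[t]$. Write $x^+=\max\{x,0\}$. Using this independence, and then (5) and the first property,

$$
\mathbb E\big[B[t]D[t]g_t\big]
=(\delta_2-\delta_1)\,\mathbb E\big[B[t]g_t\big]
\le\delta_{FF}(\delta_2-\delta_1)^+\,\mathbb E[h_t]. \tag{8}
$$

Outside a blackout, we use only $D[t]g_t\le\mathbf 1\{D[t]=1\}\,h_t$, which follows from (5). The variables $B[t]$, $D[t]$, and $h_t$ are independent, and $P\{D[t]=1\}=\delta_2-\delta_{12}$. Thus

$$
\mathbb E\big[(1-B[t])D[t]g_t\big]\le(1-\delta_{FF})(\delta_2-\delta_{12})\,\mathbb E[h_t]. \tag{9}
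$$

Since $(\delta_2-\delta_1)^+=\delta_2-\min_j\delta_j$, the sum of (8) and (9) is

$$
\mathbb E\big[D[t]g_t\big]\le\big(A-(1-\delta_2)\big)\,\mathbb E[h_t]. \tag{10}
$$

Finally, average (6) and (7) over the states. The first property and (10) give

$$
H(Y_2^n\mid W_2,\Omega^n)=(1-\delta_2)\sum_{t=1}^n\mathbb E[h_t],
\qquad
H(Y_1^n\mid W_2,\Omega^n)\le A\sum_{t=1}^n\mathbb E[h_t].
$$

As $\beta_2=A/(1-\delta_2)$, this proves the claim, and with it Theorem 3.1. ∎

## V. Proof of Theorem 3.2

In Section IV, only the derivation (8)–(10) uses the intermittent structure of the feedback. It therefore suffices to prove (10) with $A^*$ in place of $A$.

Let $\Delta[t]=p_1(V[t])-p_2(V[t])$. Given $V[t]$ and $(\Omega[\ell])_{\ell\ne t}$, the weight $g_t$ is fixed and $D[t]$ has mean $\Delta[t]$. By (5) and the independence of $h_t$ from $\Omega[t]$,

$$
\mathbb E\big[D[t]g_t\big]=\mathbb E\big[\Delta[t]g_t\big]
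\le\mathbb E\big[\Delta[t]^+\big]\,\mathbb E[h_t]
=\big(A^*-(1-\delta_2)\big)\,\mathbb E[h_t].
$$

The last equality uses $(p_1-p_2)^+=\max\{p_1,p_2\}-p_2$ and $\mathbb E[p_2(V[t])]=1-\delta_2$. ∎

**Remark 5.1 (Why only $\delta_{FF}$ appears).** If $V[t]$ reveals either forward state, then $\max\{p_1,p_2\}$ equals the conditional probability that at least one receiver got the symbol. Under intermittent feedback, this averages to $1-\delta_{12}$ whether one report arrives or two. At a blackout, the maximum is $1-\min_j\delta_j$. Hence $A^*=A$ for the channel of Section II.

## VI. Conclusion

The outer bounds of [1] follow from the telescoping identity (7) and the per-symbol estimate (10), both of which hold on the original channel. For any memoryless, finite-valued state feedback, the same proof gives bounds governed by the mean of the larger posterior reception probability. Whether the bounds of Theorem 3.1 are tight for all parameters, as conjectured in [1], is not addressed here.
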